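\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\er}{Er}
\DeclareMathOperator{\sign}{sign}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{Simple Replicable Boosting with a Single Majority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We give a short, self-contained proof of the replicable boosting theorem of \citet{LMS}, with a better sample complexity. Our algorithm splits its data into blocks once, and in every iteration gives the weak learner one example from each block, chosen according to the usual exponential weights. It needs no threshold checks, no rejection sampling and no second layer of voting.
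\end{abstract}

\section{Introduction}

Replicability asks that an algorithm give the same answer when its data are collected anew. The notion is due to \citet{ILPS}, who compare two runs that have independent data but share a random seed.

\begin{definition}[Replicability~\citep{ILPS}]\label{def:replicability}
An algorithm $\cA$ that takes $n$ samples and a random seed $r$ is \emph{$\rho$-replicable} if every distribution $\cQ$ satisfies
\[
\p\left[\cA(S;r)\ne\cA(S';r)\right]\le\rho,
\]
where $S\sim\cQ^n$, $S'\sim\cQ^n$ and $r$ are independent.
\end{definition}

This paper is about turning a replicable weak learner into a replicable strong learner. Fix a domain $\cX$ and an unknown target $f:\cX\to\{-1,1\}$. Every sample $x$ comes with its label $f(x)$, which we leave out of the notation. The error of $h:\cX\to\{-1,1\}$ under a distribution $\cQ$ is $\er_\cQ(h)=\p_{x\sim\cQ}[h(x)\ne f(x)]$. A \emph{weak learner with advantage} $\gamma\in(0,1/2)$ is an algorithm $\cW$ that, given i.i.d.\ samples from any distribution $\cQ$ on $\cX$, returns such an $h$ with $\er_\cQ(h)\le 1/2-\gamma$. We write $m_{\cW(\rho)}$ for the number of samples it takes when it is required to be $\rho$-replicable. A boosting algorithm is given $\cW$, $\gamma$ and samples from an unknown distribution $\cD$, and must find a hypothesis of error at most $\epsilon$ under $\cD$.

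\subsection{Our contribution}

The main theorem of \citet[Thm.~1.2]{LMS} provides a $\rho$-replicable boosting algorithm that succeeds with probability $1-\rho$, calls a $\widetilde\Theta(\rho\gamma^2)$-replicable weak learner $O(\ln(1/\epsilon)/\gamma^2)$ times, and takes
\begin{equation}\label{eq:old}
\widetilde O\left(\frac{m_{\cW(\widetilde\Theta(\rho\gamma^2))}}{\epsilon\gamma^2}+\frac{1}{\rho^2\epsilon\gamma^3}\right)
\end{equation}
samples. We obtain all of these guarantees from a different and simpler algorithm, \textsc{rBlockBoost}. Its parameters are
\begin{equation}\label{eq:parameters}
T=\left\lceil\frac{3\ln(2/\epsilon)}{\gamma^2}\right\rceil,\qquad
k=\left\lceil\frac{8\ln(2/\gamma)}{\epsilon}\right\rceil,\qquad
\rho_0=\frac{\rho}{2T},\qquad
m=m_{\cW(\rho_0)}.
\end{equation}

\begin{theorem}[\textsc{rBlockBoost}]\label{thm:main}
Let $\rho,\epsilon\in(0,1)$, and let $\cW$ be a $\rho_0$-replicable weak learner with advantage $\gamma$. Then \textsc{rBlockBoost} is $\rho$-replicable and calls $\cW$ exactly $T$ times. For every $\cD$, its output $H$ satisfies $\er_\cD(H)\le\epsilon$ with probability at least $1-\rho$. The number of samples it takes is
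\[
mk=O\left(\frac{m_{\cW(\rho_0)}\ln(1/\gamma)}{\epsilon}\right)
=\widetilde O\left(\frac{m_{\cW(\widetilde\Theta(\rho\gamma^2))}}{\epsilon}\right).
\]
All of this remains true if, on each distribution, $\cW$ achieves its advantage only with probability $1-\rho_0$.
\end{theorem}

The number of calls $T=\Theta(\ln(2/\epsilon)/\gamma^2)$ and the replicability parameter $\rho_0=\Theta(\rho\gamma^2/\ln(2/\epsilon))$ agree with those of \citet{LMS} up to constant factors. Compared with \eqref{eq:old}, the first term of the sample complexity is smaller by a factor $1/\gamma^2$ and the second term is gone.

The only outside result that the proof uses is the Chernoff bound: a binomial random variable $N$ with mean $\lambda$ satisfies
\begin{equation}\label{eq:chernoff}
\p[N\le\lambda/2]\le e^{-\lambda/8}.
\end{equation}

\subsection{Related work}

\citet{ILPS} gave the first replicable boosting algorithm by adapting \textsc{SmoothBoost} \citep{Servedio}. The work closest to ours is that of \citet{LMS}, which contains the only earlier proof of \eqref{eq:old} that we know. They run a refined version of the algorithm of \citet{ILPS} to constant error, and place it inside a second boosting algorithm with capped weights. Besides the analysis of this outer algorithm, their proof uses the convergence theorem for \textsc{SmoothBoost}, a replicable threshold check, two lemmas on rejection sampling, and a lower bound on the density of the weights in each layer. We use none of these.

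Our ingredients are known from other settings. Exponential weights and their potential argument come from \citet{FS}. Boosting with smooth distributions in $O(\ln(1/\epsilon)/\gamma^2)$ iterations was achieved by \citet{BHK} using Bregman projections. Drawing a batch and keeping one member with probability proportional to its weight is the sampling/importance resampling method of \citet{Rubin}. Our potential, the expected logarithm of an average of $k$ weights, has the form of the importance weighted bound of \citet{BGS}. In a similar spirit, \citet{LCDS} replace a distributionally robust objective by its expected value on a random batch. We have not seen this sampler or this potential used for replicable boosting.

That replicable algorithms can answer adaptive queries from a single sample was shown by \citet[App.~A]{ILPS}, although their boosting algorithm draws new samples in each iteration. Lemma~\ref{lem:replicability} applies their idea, and we prove it directly by comparing both runs with a third one. \citet{BBEGH} also use such a third run, which they call a phantom run, in their study of composition.

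\subsection{High-Level Ideas}

A boosting algorithm maintains a weight function $\mu$, and normally trains the weak learner on the distribution proportional to $\mu(x)\cD(x)$. Rejection sampling from this distribution becomes expensive when the average weight is much smaller than the largest weight. The earlier algorithms therefore test for this situation and react to it. Those tests depend on the data, so they too have to be made replicable.

We do not try to sample from that distribution. We take a block of $k$ samples from $\cD$ and keep one of them, with probability proportional to $\mu$. This always costs $k$ samples and cannot fail. The distribution of the kept point may be far from the usual one, but it is determined by $\cD$ and $\mu$, and the weak learner must work on it as on any other. Since $\mu$ is determined by the previous weak hypotheses, these hypotheses are the only objects that have to replicate.

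Correctness follows from the standard potential argument, carried out inside one random block. The weak learner makes the average weight of the block decay exponentially, on a logarithmic average over blocks. If the majority vote had error above $\epsilon$, however, almost every block would contain $\epsilon k/2$ points of weight at least $1$.

\section{Our Replicable Boosting Algorithm}

The algorithm has one subroutine. Given a block $B=(x_1,\dots,x_k)$, a weight function $\mu:\cX\to(0,\infty)$ and a number $u\in[0,1]$, let $\textsc{Select}(B,\mu;u)$ be the point $x_i$ with the least index $i$ such that
\[
\mu(x_1)+\dots+\mu(x_i)\ge u\cdot\big(\mu(x_1)+\dots+\mu(x_k)\big).
\]
When $u$ is uniform, index $i$ is chosen with probability proportional to $\mu(x_i)$. Let $\cQ_\mu$ be the distribution of $\textsc{Select}(B,\mu;u)$ for $B\sim\cD^k$ and an independent uniform $u$. By definition, every bounded function $\phi$ satisfies
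\begin{equation}\label{eq:select}
\E_{x\sim\cQ_\mu}[\phi(x)]
=\E_{B\sim\cD^k}\left[\frac{\sum_{i=1}^k\mu(x_i)\phi(x_i)}{\sum_{i=1}^k\mu(x_i)}\right].
\end{equation}

Algorithm~\ref{alg:main} gives the pseudocode. Its random seed consists of seeds $r_1,\dots,r_T$ for $\cW$ and uniform numbers $u_{t,j}\in[0,1]$ for $t\le T$ and $j\le m$, all independent. The weights are defined on all of $\cX$, but the algorithm evaluates them only on its samples, whose labels it knows. We set $\sign(0)=1$.

\begin{algorithm}[H]
\caption{\textsc{rBlockBoost}$_{\rho,\epsilon}(S,\cW)$}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Samples $S\sim\cD^{mk}$ and a $\rho_0$-replicable weak learner $\cW$ with advantage $\gamma$, with $T,k,\rho_0,m$ as in \eqref{eq:parameters}.
\ENSURE Hypothesis $H:\cX\to\{-1,1\}$.
\STATE Split $S$ into blocks $B_1,\dots,B_m$ of $k$ consecutive samples
\STATE $\mu_1(x)\gets 1$\label{line:init}
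\FOR{$t=1$ to $T$}
  \STATE $S_t\gets\big(\textsc{Select}(B_j,\mu_t;u_{t,j})\big)_{j=1}^m$\label{line:select}
  \STATE $h_t\gets\cW(S_t;r_t)$
  \STATE $\mu_{t+1}(x)\gets\mu_t(x)\exp(-\gamma f(x)h_t(x))$\label{line:update}
\ENDFOR
\STATE \textbf{Return} $H=\sign\big(\sum_{t=1}^T h_t\big)$\label{line:return}
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of \textsc{rBlockBoost}}

We verify the claims of Theorem~\ref{thm:main} in the following order.
\begin{enumerate}[noitemsep,topsep=2pt]
\item Correctness,
\item Replicability,
\item Sample complexity and failure probability.
\end{enumerate}
The first lemma concerns a fixed sequence of hypotheses and does not involve the data of the algorithm.

\begin{lemma}[Correctness]\label{lem:correctness}
Fix $h_1,\dots,h_T:\cX\to\{-1,1\}$, and define $\mu_1,\dots,\mu_{T+1}$ and $H$ from them as in lines~\ref{line:init}, \ref{line:update} and~\ref{line:return}. If $\er_{\cQ_{\mu_t}}(h_t)\le 1/2-\gamma$ for every $t\le T$, then $\er_\cD(H)\le\epsilon$.
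\end{lemma}

\begin{proof}
Draw $(x_1,\dots,x_k)\sim\cD^k$ and let $Z_t=\frac1k\sum_{i}\mu_t(x_i)$, so that $Z_1=1$. Since $\ln y\le y-1$, and $e^{-a}\le 1-a+a^2$ for $|a|\le1$, we have
\[
\ln\frac{Z_{t+1}}{Z_t}\le\frac{Z_{t+1}}{Z_t}-1
\le\gamma^2-\gamma\cdot\frac{\sum_i\mu_t(x_i)f(x_i)h_t(x_i)}{\sum_i\mu_t(x_i)}.
\]
By \eqref{eq:select}, the last fraction has expectation $1-2\er_{\cQ_{\mu_t}}(h_t)\ge2\gamma$. Taking expectations and summing over $t$ gives
\begin{equation}\label{eq:upper}
\E[\ln Z_{T+1}]\le-\gamma^2T.
\end{equation}

Suppose that $\er_\cD(H)>\epsilon$. The number $N$ of indices $i$ with $H(x_i)\ne f(x_i)$ is then binomial with mean greater than $\epsilon k$. By \eqref{eq:chernoff} and the choice of $k$,
\[
\p[N<\epsilon k/2]\le e^{-\epsilon k/8}\le\gamma/2.
\]
The final weight $\mu_{T+1}(x)=\exp(-\gamma f(x)\sum_t h_t(x))$ is at least $1$ if $H$ misclassifies $x$, and it is at least $e^{-\gamma T}$ for every $x$. Hence $Z_{T+1}\ge\epsilon/2$ when $N\ge\epsilon k/2$, and $Z_{T+1}\ge e^{-\gamma T}$ otherwise. In both cases,
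\[
\ln Z_{T+1}\ge-\ln(2/\epsilon)-\gamma T\cdot\ind\{N<\epsilon k/2\},
\]
and so $\E[\ln Z_{T+1}]\ge-\ln(2/\epsilon)-\gamma^2T/2$. Together with \eqref{eq:upper}, this gives $\gamma^2T\le2\ln(2/\epsilon)$, contradicting the choice of $T$.
\end{proof}

The algorithm reuses its blocks, so $\mu_t$ depends on them, and we cannot claim that $S_t$ is an i.i.d.\ sample from $\cQ_{\mu_t}$. We therefore compare it with a \emph{reference run}, which exists only in the analysis. The reference run follows Algorithm~\ref{alg:main} with the same seeds $r_1,\dots,r_T$. Each time it reaches line~\ref{line:select}, however, it draws $m$ new blocks from $\cD^k$ and $m$ new uniform numbers, independently of everything else. We denote its objects by $\mu_t^*$, $S_t^*$, $h_t^*$ and $H^*$. Conditioned on its first $t-1$ iterations, the function $\mu_t^*$ is fixed and $S_t^*\sim\cQ_{\mu_t^*}^m$ is independent of $r_t$.

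\begin{lemma}[Replicability]\label{lem:replicability}
We have $\p[H\ne H^*]\le\rho/2$. Consequently, \textsc{rBlockBoost} is $\rho$-replicable.
\end{lemma}

\begin{proof}
For each $t$, apply the weights of the reference run to the actual blocks, setting
\[
R_t=\big(\textsc{Select}(B_j,\mu_t^*;u_{t,j})\big)_{j=1}^m.
\]
Condition on the first $t-1$ iterations of the reference run. These determine $\mu_t^*$, and they are independent of the blocks $B_j$, the numbers $u_{t,j}$ and the seed $r_t$. Under this conditioning, $R_t$, $S_t^*$ and $r_t$ are therefore independent, and both samples have distribution $\cQ_{\mu_t^*}^m$. Applying Definition~\ref{def:replicability} to $\cW$ and $\cQ_{\mu_t^*}$, and then averaging over the conditioning, we get
\[
\p\left[\cW(R_t;r_t)\ne h_t^*\right]\le\rho_0.
\]
By a union bound, with probability at least $1-T\rho_0=1-\rho/2$ we have $\cW(R_t;r_t)=h_t^*$ for all $t$. On this event the two runs produce the same hypotheses, by induction on $t$. Indeed, $\mu_1=\mu_1^*$, and if $\mu_t=\mu_t^*$, then $S_t=R_t$, so $h_t=h_t^*$ and $\mu_{t+1}=\mu_{t+1}^*$. In particular, $H=H^*$.

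Now let $H$ and $H'$ be the outputs of the algorithm on two independent samples with a shared seed. The bound just proved applies to each of them with the same reference run, so
\[
\p[H\ne H']\le\p[H\ne H^*]+\p[H'\ne H^*]\le\rho.\qedhere
\]
\end{proof}

It remains to count the samples and bound the failure probability.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm takes $mk$ samples and calls $\cW$ exactly $T$ times by construction, and it is $\rho$-replicable by Lemma~\ref{lem:replicability}. In iteration $t$ of the reference run, conditioned on the earlier iterations, $\cW$ receives an i.i.d.\ sample from $\cQ_{\mu_t^*}$ and an independent seed. Thus $\er_{\cQ_{\mu_t^*}}(h_t^*)\le1/2-\gamma$ except with probability at most $\rho_0$. A union bound and Lemma~\ref{lem:correctness} give $\p[\er_\cD(H^*)>\epsilon]\le T\rho_0=\rho/2$. Using Lemma~\ref{lem:replicability} once more,
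\[
\p[\er_\cD(H)>\epsilon]\le\p[\er_\cD(H^*)>\epsilon]+\p[H\ne H^*]\le\rho.\qedhere
\]
\end{proof}

\end{document}
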